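# The Gaussian barrier for diffusion models beyond lazy training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models trained lazily on $n\asymp d$ samples generate Gaussian distributions, and feature learning has been proposed as a way past this barrier. We prove that, up to a constant ratio $n/d$, the barrier binds every learner that commutes with rotations, whatever its depth, width or training time. The data may follow any smooth law satisfying a log-Sobolev inequality, with dependent coordinates and anisotropic covariance. We compute the optimal denoising risk and the optimal generation error exactly. Both are attained by a Gaussian model with a shrunken sample covariance, even among learners that know the data law up to a rotation. At a larger constant ratio the barrier falls, so the proportional regime contains a phase transition. For a broad family of weakly non-Gaussian targets we locate it at $n\asymp d^2/\mathrm{KL}(\pi_0\|\mathcal N(0,I_d))$. The main tool is a central limit theorem for the action of an arbitrarily distributed random rotation.

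## 1 Introduction

A generative model is given $n$ samples from a law $\pi_0$ on $\mathbb R^d$ and must produce new ones. A diffusion model does so by learning to denoise the marginals
$$\rho_t x+\sigma_t z\sim\pi_t,\qquad \rho_t=e^{-t},\quad \sigma_t^2=1-\rho_t^2,\quad x\sim\pi_0,\quad z\sim\mathcal N(0,I_d),$$
and inserting the denoisers into a reverse-time SDE. Trained denoisers are often close to linear [WV24, LDQ24], as if the data were Gaussian. We ask whether this reflects a weakness of training or a limit on what the samples reveal.

### 1.1 The lessons from lazy training

Latourelle-Vigeant, Chewi, Pooladian, Sous and Misiakiewicz [LCPSM26] analyze gradient flow with an inner-product kernel, for $n\asymp d$ and log-Sobolev data. At moderate training times, the denoiser acts on test points as a linear function of its input, determined by the sample covariance. The sampler then outputs a Gaussian law. They call this the *Gaussian barrier*, and they propose studying which non-Gaussian statistics feature learning can acquire, and at what sample cost.

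Their proof linearizes the kernel, so it does not apply once features move. Parameter counting does not decide the question either. The sample contains order $d^2$ numbers, and the orientation of $\pi_0$ has order $d^2$ degrees of freedom. One might therefore expect an ideal learner to capture a positive fraction of the non-Gaussian structure at every positive ratio $n/d$, as it does for the covariance. We show that this expectation is false.

### 1.2 Summary of main results: a barrier for all equivariant learners

**The barrier is information-theoretic.** Below an explicit ratio $r_0$, no rotation-equivariant learner improves, to leading order, on a Gaussian with Ledoit–Péché covariance. This holds for generation and for denoising at every noise level, and every near-optimal denoiser is asymptotically linear (Theorem 1). The statement applies to each individual $\pi_0$.

**A phase transition.** If $\pi_0$ is at relative entropy of order $d$ from the Gaussians, then at a larger constant ratio an equivariant learner beats all of them (Theorem 2). For weakly non-Gaussian targets we determine the critical ratio up to constants. It can be arbitrarily large (Theorem 3).

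**Uncertain rotations act as Gaussian noise.** After a negligible amount of side information, any random rotation $R$ maps a sample $y$ to approximately $\mathbb E[R]y$ plus independent Gaussian noise (Theorem 4). Non-Gaussian structure can thus be learned only by estimating $R$ itself, which a contraction argument rules out.

### 1.3 Related work

The closest work is [LCPSM26]. Linear denoisers are analyzed in [WZP26]. Bardone, Merger and Goldt [BMG26] and Wang [Wan26] study the cost of learning a few hidden non-Gaussian directions with online SGD, kernels or statistical queries. Our bound has no computational restriction and concerns structure spread over all $d$ dimensions. Equivariance as a source of lower bounds goes back to [Ng04]; see also [LZA21].

The shrinkage of Ledoit and Péché [LP11] was derived as the best estimator that keeps the sample eigenvectors. For non-Gaussian data the sample covariance is not sufficient, so equivariant learners form a much larger class. In extensive-rank matrix denoising with i.i.d. factors, Semerjian [Sem24] conjectured Gaussian universality, and Barbier, Camilli, Ko and Okajima [BCKO24] argued that it holds up to a transition. Our phase diagram resembles theirs, but our problem is different and we assume no independence between coordinates. Bubeck and Ganguly [BG15] prove an entropic limit theorem for Gram matrices, in a stronger metric than ours, for independent entries and $n^3\ll d$.

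Theorem 4 relates to the Gaussian behavior of random projections [DF84, Ree17], where the projection is uniform or Gaussian. Weakening correlations by side information is an established device [Mon08, Eld20]. Other borrowed ideas are credited where used.

### 1.4 Notation and organization

We write $\gamma_\Sigma=\mathcal N(0,\Sigma)$ and $\gamma=\gamma_{I}$. The symbols $h$, $I(\cdot\,;\cdot)$ and $\mathcal W_2$ denote differential entropy, mutual information and Wasserstein distance. For $O\in O(d)$, $O\pi$ is the image of $\pi$ under $O$. Constants $c,C>0$ do not depend on $d$. Section 2 gives the setting, Section 3 the main results and Section 4 the mechanism. The proofs are in the appendices.

## 2 Equivariant generative learning

### 2.1 Learners and risks

A learner maps a data matrix $X\in\mathbb R^{d\times n}$, possibly at random, to a denoiser $\widehat f$ or a generated law $\widehat\pi$. We evaluate these by
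$$\mathcal R_t(\widehat f)=\frac1d\,\mathbb E_{x,z}\big|\widehat f(\rho_tx+\sigma_tz)+z\big|^2\qquad\text{and}\qquad \mathrm{KL}(\pi_0\|\widehat\pi).$$
The learner is *equivariant* if, for each $O\in O(d)$, its output on $OX$ has the law of $O\widehat f(O^{\mathsf T}\cdot)$, respectively $O\widehat\pi$.

This covers the estimators of [LCPSM26]. It also covers networks whose input and output layers are fully connected with i.i.d. centered Gaussian initialization, trained by gradient descent or SGD, with or without momentum, weight decay and time conditioning. Indeed, rotating these two layers together with the data preserves the initialization, the loss and the Euclidean metric on parameters. The reverse SDE inherits the symmetry.

### 2.2 The Bayes-optimal learner

Let $R$ be Haar distributed on $O(d)$, let $Y$ have i.i.d. columns $y_i\sim\pi_0$, and set
$$X=RY.\tag{1}$$
An equivariant learner has the same expected risk on $\pi_0$ as on $R\pi_0$. We prove our lower bounds in model (1) for *all* learners. They therefore also cover convolutional networks or Adam, on average over the orientation of the target.

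Let $p_X=\mathbb E[R\pi_0\mid X]$ be the law of a new sample given $X$. The map $X\mapsto p_X$ is itself an equivariant learner.

## 3 The Gaussian barrier and its breakdown

**Assumption 1 (Proportional limit).** $n/d\to r\in(0,\infty)$, and the spectral distribution of the covariance $\Sigma$ of $\pi_0$ converges weakly to a law $H$.

**Assumption 2 (Regularity).** The law $\pi_0$ is centered, and for constants $v,\beta$:

(a) $\mathrm{Ent}_{\pi_0}(f^2)\le 2v\,\mathbb E_{\pi_0}|\nabla f|^2$ for all smooth $f$;

(b) $\pi_0=e^{-V}$ with $V\in C^2$ and $\nabla^2V\preceq\beta I$.

Part (a) is the hypothesis of [LCPSM26]. Part (b) is additional. It requires no convexity, and holds with $\beta=s^{-2}$ for any data carrying independent $\mathcal N(0,s^2I)$ noise. Together they give $\beta^{-1}I\preceq\Sigma\preceq vI$. Set
$$\kappa=v\beta,\qquad r_0=(1+\sqrt\kappa+\kappa)^{-2}.$$

### 3.1 The Gaussian phase

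Let $(\lambda_i,u_i)_{i\le d}$ be the eigenpairs of $\widehat\Sigma=YY^{\mathsf T}/n$. For $r<1$, weakly in probability,
$$\frac1d\sum_i\delta_{\lambda_i}\to\mu_r,\qquad \frac1d\sum_i(u_i^{\mathsf T}\Sigma u_i)\,\delta_{\lambda_i}\to\xi_r\,\mu_r.\tag{2}$$
Here $\mu_r$ is the generalized Marchenko–Pastur law and $\xi_r$ is the Ledoit–Péché function. If $\underline m$ is the Stieltjes transform solving $z=-1/\underline m+r^{-1}\int \tau(1+\tau\underline m)^{-1}\,dH(\tau)$, then
$$\xi_r(\lambda)=\frac1{\lambda|\underline m(\lambda+i0)|^2}\quad(\lambda>0),\qquad \xi_r(0)=\frac r{(1-r)\underline m(0)}.$$
Extend $\xi_r$ from the support of $\mu_r$ to a continuous function with values in $[\beta^{-1},v]$. Given training data with sample covariance $\widehat\Sigma$, define
$$\widehat\pi^{\rm G}=\mathcal N\big(0,\xi_r(\widehat\Sigma)\big),\qquad \widehat f^{\rm G}_t(u)=-\sigma_t\big(\rho_t^2\xi_r(\widehat\Sigma)+\sigma_t^2I\big)^{-1}u.$$
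The corresponding limiting errors are
$$\mathcal E_r=\frac12\int\log\xi_r\,d\mu_r-\frac12\int\log\tau\,dH(\tau),\qquad \mathcal R_t^\star=\int\frac{\rho_t^2\xi_r}{\rho_t^2\xi_r+\sigma_t^2}\,d\mu_r.$$

**Theorem 1 (Gaussian barrier).** *Suppose Assumptions 1 and 2 hold and $r<r_0$. Every equivariant learner satisfies*
$$\mathbb E\,\mathrm{KL}(\pi_0\|\widehat\pi)\ \ge\ \mathrm{KL}(\pi_0\|\gamma_\Sigma)+d\,\mathcal E_r-o(d)$$
*and, for each fixed $t>0$,*
$$\mathbb E\,\mathcal R_t(\widehat f)\ \ge\ \mathcal R_t^\star+\frac1{2d}\,\mathbb E\big\|\widehat f-\widehat f_t^{\rm G}\big\|^2_{L^2(\pi_t)}-o(1).$$
*The error terms do not depend on the learner. The estimators $\widehat\pi^{\rm G}$ and $\widehat f^{\rm G}_t$ attain these bounds, up to $o(d)$ and $o(1)$ respectively.*

The first term, $\mathrm{KL}(\pi_0\|\gamma_\Sigma)$, is the entire non-Gaussian content of the target, and every learner pays it in full. The denoiser $\widehat f_t^{\rm G}$ is the shrinkage called $\psi^{\rm opt}$ in [LCPSM26], which is therefore optimal far beyond linear models. Gains of size $o(d)$, such as those from finitely many hidden directions, are not excluded.

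### 3.2 The transition

**Theorem 2 (Breakdown).** *Under Assumption 2, for all $n,d\ge1$, the learner $\widehat\pi=p_X$ satisfies*
$$\frac1d\,\mathbb E\,\mathrm{KL}(\pi_0\|\widehat\pi)\le\frac dn\Big(\frac12+\log\big(1+2\sqrt{\kappa n/d}\big)\Big).$$

Suppose $\mathrm{KL}(\pi_0\|\gamma_\Sigma)\ge cd$. The advantage per coordinate of the best learner over Gaussian models is then zero for $r<r_0$, and positive for large $r$.

To locate the change, let $\nu_\lambda$ denote the law of $\sqrt\lambda\,y+\sqrt{1-\lambda}\,z$ for independent $y\sim\nu$ and $z\sim\gamma$.

**Theorem 3 (Critical sample size).** *Let $k\ge3$. Suppose $\nu$ satisfies Assumption 2(a), has the same moments as $\gamma$ up to order $k-1$, and $T=\mathbb E_\nu y^{\otimes k}-\mathbb E_\gamma y^{\otimes k}$ satisfies $\|T\|_F^2\ge c_0d$. There are $c,C>0$, depending only on $(k,v,c_0)$, such that the following holds for fixed $\lambda\in(0,c]$, $\pi_0=\nu_\lambda$ and $n/d\to r>0$.*

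*(a) $c\lambda^kd\le\mathrm{KL}(\pi_0\|\gamma)\le C\lambda^kd$.*

*(b) If $r\le c\lambda^{-k}$, the conclusions of Theorem 1 hold with $\xi_r\equiv1$, $\mathcal E_r=0$ and $\mathcal R^\star_t=\rho_t^2$.*

*(c) If $r\ge C\lambda^{-k}$, then $\widehat\pi=p_X$ satisfies $\mathbb E\,\mathrm{KL}(\pi_0\|\widehat\pi)\le(1-c)\,\mathrm{KL}(\pi_0\|\gamma)$ for large $d$.*

In this family, the barrier falls when $n\,\mathrm{KL}(\pi_0\|\gamma)$ reaches the order of $\dim O(d)$.

## 4 Mechanism: an uncertain rotation acts as Gaussian noise

Given a random $R\in O(d)$, define the side information
$$W=(s,\ \sqrt s\,S+Z),\qquad S=(R,\,R\Sigma R^{\mathsf T})\in\mathbb R^{2d^2},\tag{3}$$
where $s$ is uniform on $[0,d^{3/4}]$ and $Z$ is standard Gaussian, both independent of everything else. Since $|S|^2\le Cd$, we have $I(R;W)\le Cd^{7/4}=o(d^2)$.

**Theorem 4 (Gaussianization).** *Let $R\in O(d)$ and an observation $D$ have any joint law. Let $y$ be independent of $(R,D,W)$, centered, with covariance $\Sigma$ and Poincaré constant at most $v$. Put $\mathcal F=\sigma(D,W)$ and*
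$$\bar R=\mathbb E[R|\mathcal F],\qquad \Xi=\mathbb E[R\Sigma R^{\mathsf T}|\mathcal F],\qquad \Gamma=\Xi-\bar R\Sigma\bar R^{\mathsf T}.$$
*Given $\mathcal F$, let $g\sim\gamma_\Gamma$ be independent of $(R,y)$. Then, with $C$ depending only on $v$,*
$$\mathbb E\,\mathcal W_2^2\Big(\mathrm{Law}(y,Ry\mid\mathcal F),\ \mathrm{Law}(y,\bar Ry+g\mid\mathcal F)\Big)\le Cd^{31/32}.$$

Take $D$ to be all samples but the $i$-th. The theorem implies that $x_i$ reveals little about $y_i$ when $\bar R$ is small. Conversely, $\bar R$ can be large only if the $y_i$ can be estimated. For $r<r_0$ these two bounds compose to a contraction.

**Proposition 1 (The orientation stays hidden).** *Assume the hypotheses of Theorem 1. In (1), let the columns of $Y$ be independent, each with law $\pi_0$ or $\gamma_\Sigma$. Then $\mathbb E\|\mathbb E[R|X,W]\|_F^2=o(d)$, uniformly over the assignment of laws.*

Write $X^\gamma$ for model (1) with $\gamma_\Sigma$ in place of $\pi_0$.

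**Proposition 2 (Entropy universality).** *Under the hypotheses of Theorem 1, $h(X)\ge h(X|W)\ge h(X^\gamma)-o(d^2)$.*

Theorem 1 follows by computing $h(X^\gamma)$ and differentiating in $n$. There is also a geometric consequence.

**Corollary 1 (The training set is nearly a rotated Gaussian sample).** *Under the same hypotheses, one can couple $Y\sim\pi_0^{\otimes n}$, $G\sim\gamma_\Sigma^{\otimes n}$ and a random $O\in O(d)$ so that $\mathbb E\|OY-G\|_F^2=o(nd)$.*

## 5 Conclusion and future directions

At small sample ratios, the Gaussian behavior of lazy diffusion models is shared by the best equivariant learner. Three questions remain open.

1. *The exact threshold.* We do not expect $r_0$ to be sharp, and Theorem 3 locates the transition only up to constants.
2. *Efficient training.* The learner $p_X$ knows $\pi_0$ up to rotation and integrates over $O(d)$. Gradient methods may remain Gaussian well past the transition.
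3. *Architecture.* Convolutional models break rotation invariance. It is natural to ask how the critical sample size depends on the symmetry group that remains.

## Appendix A. Technical preliminaries

**Concentration.** Assumption 2(a) implies the Poincaré inequality with constant $v$, and $\mathbb E e^{\langle\theta,y\rangle}\le e^{v|\theta|^2/2}$. For any random vector $a$ and random variable $b$, the Donsker–Varadhan inequality gives
$$\mathbb Ee^{\langle\theta,a\rangle}\le e^{w|\theta|^2/2}\ \ \forall\theta\quad\Longrightarrow\quad\mathbb E\big|\mathbb E[a|b]\big|^2\le2w\,I(a;b).\tag{4}$$
A Haar matrix $O\in O(m)$ satisfies the hypothesis with $w=3/m$. To see this, write a standard Gaussian matrix as $O|G|$ with independent factors and apply Jensen's inequality. The matrix $\mathbb E|G|$ is scalar, and is at least $\sqrt{m/3}\,I$ by Hölder's inequality, since $\mathbb E|G|^2=mI$ and $\mathbb E|G|^4\preceq3m^2I$.

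**Gaussian channels.** For bounded $S$ and $Z_s=\sqrt sS+Z$, let $\mathrm{mmse}(s)=\mathbb E|S-\mathbb E[S|Z_s]|^2$. Then [GSV05, PP09]
$$\tfrac{d}{ds}I(S;Z_s)=\tfrac12\mathrm{mmse}(s),\qquad\mathrm{mmse}'(s)=-\mathbb E\|\mathrm{Cov}(S|Z_s)\|_F^2.\tag{5}$$
Suppose the input has law $P$ and one uses the Bayes estimator for $Q$, both with finite second moments. Then the excess squared error integrates over $s\in(0,\infty)$ to $2\,\mathrm{KL}(P\|Q)$ [Ver10].

**Random matrices.** The first limit in (2) holds for independent columns with common covariance satisfying $\mathrm{Var}(y_i^{\mathsf T}By_i)=o(d^2)$ for bounded $\|B\|_{\rm op}$ [BZ08]. The Poincaré inequality gives this condition. The second limit is identified in [LP11]. Under Assumption 2(a), it follows by testing the deterministic equivalent of the resolvent [Cho22; LCPSM26, Appendix B.2] against $\Sigma$.

For $r<1$, the law $\mu_r$ has compact support, mean $\int\tau\,dH$, an isolated atom of mass $1-r$ at zero, and no other atoms. The function $\xi_r$ is continuous on its support [SC95].

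**Regular densities.** Call a density $e^{-U}$ on $\mathbb R^m$ *$b$-regular* if $U\in C^2$ and $\nabla^2U\preceq bI$. Sums of log-convex functions are log-convex, so mixtures over rotations preserve this property. For a cutoff $\chi$ and a unit vector $e$,
$$\mathbb E\,\chi^2(\partial_eU)^2=\mathbb E\big[\chi^2\partial_e^2U+2\chi\,\partial_e\chi\,\partial_eU\big].$$
Letting $\chi\uparrow1$ gives $\mathbb E(\partial_eU)^2\le b$. By Cramér–Rao, the covariance is at least $b^{-1}I$. In particular, $\gamma_\Sigma$ satisfies Assumption 2 with the same constants as $\pi_0$.

**Lemma 1** (after [PW16]). *Let $a\sim e^{-U}$ be $b$-regular with finite second moment, and let $w=\mathcal W_2(a,a')$. Then $h(a')\le\mathbb EU(a')\le h(a)+\sqrt{bm}\,w+bw^2/2$.*

*Proof.* The first inequality is Gibbs'. For the second, integrate $U(a')\le U(a)+\langle\nabla U(a),a'-a\rangle+\frac b2|a'-a|^2$ under an optimal coupling, and use $\mathbb E|\nabla U(a)|^2\le bm$. ∎

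**Lemma 2** (see [BB25]). *Let $a,a'$ have finite second moments. If $|\mathbb Ef(a)-\mathbb Ef(a')|\le\zeta$ for all smooth $f$ with $\|\nabla^2f\|_{\rm op}\le1$, then $\mathcal W_2^2(a,a')\le4\zeta$.*

*Proof.* An optimal coupling satisfies $a'\in\partial\phi(a)$ for a convex $\phi$. With $m=(a+a')/2$, this means $a=\mathrm{prox}_\phi(2m)$. The field $m\mapsto\mathrm{prox}_\phi(2m)-m$ is the gradient of some $f$ and is $1$-Lipschitz. Since $\nabla f(m)=(a-a')/2$, expansion at $m$ gives $f(a)-f(a')\ge|a-a'|^2/4$. Mollify $f$ and take expectations. ∎

## Appendix B. Proof of Theorem 4

Set $\varepsilon=d^{-1/8}$ and $l=\lceil d^{3/8}\rceil$.

**Auxiliary observations.** Let $\Pi=(y_j,w_j)_{j\le l}$, where $w_j=Ry_j+\varepsilon z_j$ and the $(y_j,z_j)$ are fresh independent copies of $(y,z)$, with $z\sim\gamma$. Put $\mathcal F^+=\sigma(D,W,\Pi)$ and
$$\delta^2=\mathbb E\Big[\big|\mathbb E[S|\mathcal F^+]-\mathbb E[S|\mathcal F]\big|^2\,\Big|\,\mathcal F\Big],\qquad\phi^2=\mathbb E\Big[\|\mathrm{Cov}(S|\mathcal F^+)\|_F^2\,\Big|\,\mathcal F\Big].$$
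Integrate (5) over $[0,d^{3/4}]$, conditionally on $D$ and on $(D,\Pi)$. With $Z_*=Z_{d^{3/4}}$, the first identity gives
$$\tfrac12d^{3/4}\,\mathbb E\delta^2=I(S;Z_*|D)-I(S;Z_*|D,\Pi)=I(Z_*;\Pi|D)\le I(R;\Pi)\le\tfrac{ld}2\log(1+v/\varepsilon^2).$$
The second gives $d^{3/4}\,\mathbb E\phi^2\le\mathbb E|S|^2$. Hence
$$\mathbb E\delta^2\le Cd^{5/8}\log(2d),\qquad\mathbb E\phi^2\le Cd^{1/4}.\tag{6}$$

**Interpolation.** From now until the last step, all expectations are conditional on $\mathcal F$. Fix a smooth $f$ on $\mathbb R^{2d}$ with $\|\nabla^2f\|_{\rm op}\le1$, and let $F=f*\mathcal N(0,\varepsilon^2I_{2d})$. Then $|F-f|\le\varepsilon^2d$.

For a unit vector $e$ and a standard Gaussian $\bar z\in\mathbb R^{2d}$,
$$\partial_e\nabla^2F=\varepsilon^{-1}\,\mathbb E\big[\bar z\,(\nabla^2f(\cdot+\varepsilon\bar z)e)^{\mathsf T}\big].$$
By Bessel's inequality, $\nabla^2F$ is $\varepsilon^{-1}$-Lipschitz in Frobenius norm.

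Let $\widetilde R=R-\bar R$ and $x_\theta=\bar Ry+\theta\widetilde Ry+\sqrt{1-\theta^2}\,g$. Gaussian integration by parts gives
$$\frac d{d\theta}\mathbb EF(y,x_\theta)=\mathbb E\langle y,\varphi(y)\rangle-\theta\,\mathbb E\langle\Gamma,\nabla^2_{xx}F\rangle,\qquad\varphi(y)=\mathbb E_{R,g}\big[\widetilde R^{\mathsf T}\nabla_xF(y,x_\theta)\big].\tag{7}$$
The Jacobian of $\varphi$ is
$$J(y)=\mathbb E_{R,g}\big[\widetilde R^{\mathsf T}(\nabla^2_{xy}F+\nabla^2_{xx}F\,\bar R)+\theta\widetilde R^{\mathsf T}\nabla^2_{xx}F\,\widetilde R\big].$$
It satisfies $\|J\|_{\rm op}\le8$ and is $C/\varepsilon$-Lipschitz in Frobenius norm. Let $\tau(y)=J(y)-\mathbb EJ$. Since $y$ is centered, the Poincaré inequality for $\varphi(y)-(\mathbb EJ)y$ yields
$$\big|\mathbb E\langle y,\varphi(y)\rangle-\langle\Sigma,\mathbb EJ\rangle\big|\le C\sqrt d\,\big(\mathbb E\|\tau\|_F^2\big)^{1/2}.\tag{8}$$

**Conditioning on the auxiliary observations.** Write the mollifying noise in the $x$ variable as $\varepsilon(\theta z+\sqrt{1-\theta^2}\,z')$. The second argument of $\nabla^2f$ becomes
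$$(1-\theta)\bar Ry+\theta(Ry+\varepsilon z)+\sqrt{1-\theta^2}\,(g+\varepsilon z'),$$
which depends on $R$ only through $Ry+\varepsilon z$. So there are matrix functions $A,B$, of operator norm at most $1$ and $2$, with
$$\mathbb E_g\nabla^2_{xx}F=\mathbb E_zA(y,Ry+\varepsilon z),\qquad\mathbb E_g\big[\nabla^2_{xy}F+\nabla^2_{xx}F\,\bar R\big]=\mathbb E_zB(y,Ry+\varepsilon z).$$
The matrices $A_j=A(y_j,w_j)$ and $B_j=B(y_j,w_j)$ are $\mathcal F^+$-measurable. Let $\Delta=\mathbb E[\widetilde R|\mathcal F^+]$. For every bounded matrix function $M$ and every $j\le l$,
$$\mathbb E\langle M(y),J(y)\rangle=\mathbb E\Big[\langle\Delta M(y_j),B_j\rangle+\theta\big\langle\mathbb E[\widetilde RM(y_j)\widetilde R^{\mathsf T}|\mathcal F^+],A_j\big\rangle\Big].\tag{9}$$

**The mean of $J$.** Take $M=\Sigma$ in (9). We have
$$\mathbb E[\widetilde R\Sigma\widetilde R^{\mathsf T}|\mathcal F^+]-\Gamma=\big(\mathbb E[R\Sigma R^{\mathsf T}|\mathcal F^+]-\Xi\big)-\Delta\Sigma\bar R^{\mathsf T}-\bar R\Sigma\Delta^{\mathsf T}.$$
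Therefore
$$\big|\langle\Sigma,\mathbb EJ\rangle-\theta\,\mathbb E\langle\Gamma,\nabla^2_{xx}F\rangle\big|\le C\sqrt d\,\delta.\tag{10}$$

**The variance of $J$.** Take $M=\tau$, so that the left side of (9) is $\mathbb E\|\tau\|_F^2$. Write $\tau_j=\tau(y_j)$ and
$$\mathbb E[\widetilde R\tau_j\widetilde R^{\mathsf T}|\mathcal F^+]=\Delta\tau_j\Delta^{\mathsf T}+\Phi(\tau_j).$$
The entries of the linear map $\Phi$ are the covariances $\mathrm{Cov}(R_{ab},R_{ce}|\mathcal F^+)$. Its Hilbert–Schmidt norm is thus at most $\|\mathrm{Cov}(S|\mathcal F^+)\|_F$.

Let $\mathsf G=(\langle\tau_i,\tau_j\rangle)_{i,j\le l}$. Then $\sum_j\|\Phi(\tau_j)\|_F^2\le\|\Phi\|_{\rm HS}^2\|\mathsf G\|_{\rm op}$. Averaging (9) over $j$ and applying Cauchy–Schwarz,
$$\mathbb E\|\tau\|_F^2\le C\sqrt d\,\delta+\sqrt d\,\phi\,\big(\mathbb E\|\mathsf G\|_{\rm op}/l\big)^{1/2}.$$
The diagonal entries of $\mathsf G$ are at most $Cd$. For $i\ne j$, the Poincaré inequality in $y_j$ gives $\mathbb E\mathsf G_{ij}^2\le Cd/\varepsilon^2$. Bounding the off-diagonal part by its Frobenius norm, we get $\mathbb E\|\mathsf G\|_{\rm op}/l\le C(d/l+\sqrt d/\varepsilon)\le Cd^{5/8}$. Hence
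$$\mathbb E\|\tau\|_F^2\le C\sqrt d\,(\delta+d^{5/16}\phi).\tag{11}$$

**Conclusion.** Insert (8), (10) and (11) into (7) and integrate over $\theta\in[0,1]$:
$$\big|\mathbb Ef(y,Ry)-\mathbb Ef(y,\bar Ry+g)\big|\le C\Big(d^{3/4}+\sqrt d\,\delta+d^{3/4}(\delta+d^{5/16}\phi)^{1/2}\Big).$$
The right side does not depend on $f$, so Lemma 2 applies. By (6), its unconditional expectation is at most $Cd^{31/32}$. ∎

## Appendix C. Proofs of Propositions 1 and 2

**Lemma 3.** *In Theorem 4, suppose the law of $y$ satisfies Assumption 2, and let $x=Ry$. Then*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(x|\mathcal F)\,\|\,\gamma_\Xi\big)\le C\,\mathbb E\|\bar R\|_F^2+Cd^{63/64},\tag{12}$$
$$\mathbb E\big|\mathbb E[y|x,\mathcal F]\big|^2\le v(1+\sqrt\kappa)^2\,\mathbb E\|\bar R\|_F^2+Cd^{63/64}.\tag{13}$$

*Proof.* Condition on $\mathcal F$. Let $\eta=\sqrt{v/\beta}$ and $\tilde y=y+\sqrt\eta\,z$. The density $e^{-U}$ of $a=(\tilde y,x)$ is a mixture over $R$ of densities proportional to
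$$\exp\big(-V(R^{\mathsf T}x)-|\tilde y-R^{\mathsf T}x|^2/(2\eta)\big).$$
It is therefore $C$-regular, with $\nabla^2_{xx}U\preceq(\beta+1/\eta)I$.

Let $a'=(\tilde y,\bar Ry+g)$. Then $\mathcal W_2(a,a')\le w$, where $w$ is the distance in Theorem 4. Let $a''=a'+(0,g')$ with an independent $g'\sim\mathcal N(0,\bar R\Sigma\bar R^{\mathsf T})$. Given $(y,z)$, the second component of $a''$ is Gaussian with covariance $\Xi$. Gibbs' inequality, a Taylor bound in $g'$, and Lemma 1 give
$$h(\tilde y)+h(\gamma_\Xi)\le h(a'')\le\mathbb EU(a'')\le h(a)+\tfrac v2(\beta+1/\eta)\|\bar R\|_F^2+C(\sqrt d\,w+w^2).$$
Since $x$ is centered with covariance $\Xi$,
$$h(\tilde y)+h(\gamma_\Xi)-h(a)=\mathrm{KL}(\mathrm{Law}(x)\|\gamma_\Xi)+I(\tilde y;x).$$
Both terms are nonnegative. Averaging over $\mathcal F$ and using Theorem 4 proves (12).

For (13), apply (4) to $\tilde y$, which has variance proxy $v+\eta$ and satisfies $\mathbb E[\tilde y|x]=\mathbb E[y|x]$. Then use $(v+\eta)(\beta+1/\eta)=(1+\sqrt\kappa)^2$. ∎

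*Proof of Proposition 1.* Fix any sequence of assignments. Let $\bar R=\mathbb E[R|X,W]$ and $q=\mathbb E\|\bar R\|_F^2$. Apply (13) with $y=y_i$ and $D=X_{-i}$, the data without column $i$. By Jensen's inequality, $\mathbb E\|\mathbb E[R|X_{-i},W]\|_F^2\le q$. Since $\bar R^{\mathsf T}x_i=\mathbb E[y_i|X,W]$, summing over $i$ gives
$$\mathbb E\|X^{\mathsf T}\bar R\|_F^2\le nv(1+\sqrt\kappa)^2q+o(d^2).\tag{14}$$

Fix $0<b<(1-\sqrt r)^2/\beta$. Let $P_0,P_1,P_2$ be the spectral projections of $XX^{\mathsf T}$ onto $\{0\}$, $(0,bd)$ and $[bd,\infty)$. We bound $\bar R$ on each range.

- We have $\|P_2\bar R\|_F^2\le\|X^{\mathsf T}\bar R\|_F^2/(bd)$.
- We have $X^{\mathsf T}X\succeq\beta^{-1}Y^{\mathsf T}\Sigma^{-1}Y$. By [BZ08], the spectral distribution of $Y^{\mathsf T}\Sigma^{-1}Y/d$ tends to the Marchenko–Pastur law with lower edge $(1-\sqrt r)^2$. Hence $\mathbb E\|P_1\bar R\|_F^2\le\mathbb E\,\mathrm{rank}\,P_1=o(d)$.
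- Given $(X,Y)$, the matrix $P_0R$ is a Haar isometry between two subspaces of dimension $d-n$. Jensen's inequality and (4) give $\mathbb E\|P_0\bar R\|_F^2\le\frac6{d-n}I(R;W|X,Y)\le\frac6{d-n}I(R;W)=o(d)$.

With (14), these bounds give
$$q\le\frac{nv(1+\sqrt\kappa)^2}{bd}\,q+o(d).$$
The condition $r<r_0$ is equivalent to $r<1$ and $r\kappa(1+\sqrt\kappa)^2<(1-\sqrt r)^2$. We can thus choose $b$ so that the coefficient of $q$ has a limit below $1$. Hence $q=o(d)$. ∎

*Proof of Proposition 2.* Change the law of the columns from $\pi_0$ to $\gamma_\Sigma$, one at a time. At step $i$, let $\mathcal F=\sigma(X_{-i},W)$. In the decomposition $h(X|W)=h(X_{-i}|W)+h(x_i|\mathcal F)$, only the last term changes.

Before the change, that term equals $\mathbb Eh(\gamma_\Xi)-o(d)$ uniformly in $i$, by (12) and Proposition 1. After the change it is at most $\mathbb Eh(\gamma_\Xi)$, since the conditional covariance is still $\Xi$. Summing over $i$,
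$$h(X|W)\ge h(X^\gamma|W)-o(d^2)\ge h(X^\gamma)-I(R;W)-o(d^2).\qquad∎$$

## Appendix D. The entropy of the Gaussian model

In this appendix, $Y_m$ has $m$ i.i.d. columns of law $\gamma_\Sigma$. Let $a_1>\dots>a_m$ be the nonzero eigenvalues of $Y_mY_m^{\mathsf T}$, let $u_i$ be the eigenvectors, and let $P_0$ project onto the kernel. Put $A_{ij}=u_i^{\mathsf T}\Sigma u_j$ and
$$L_m=\sum_{i\le m}\log A_{ii}+(d-m)\log\frac{\mathrm{Tr}(P_0\Sigma)}{d-m}.$$

**Lemma 4.** *For $n\le d/2$, $\ h(X^\gamma)\ge\frac{nd}2\log(2\pi e)+\frac12\sum_{m<n}\mathbb EL_m-Cd\log d$.*

*Proof.* The law of $X^\gamma$ is invariant under left and right rotations. Its density is a function of the $n$ eigenvalues,
$$p(a)\propto\mathbb E\exp\Big(-\tfrac12\sum_ia_i\,o_i^{\mathsf T}\Sigma^{-1}o_i\Big),$$
with $(o_i)$ a Haar frame. The vector $a$ has density $c_{n,d}\,e^{J_n(a)}p(a)$, where
$$J_n(a)=\log\mathrm{Van}(a)+\tfrac{d-n-1}2\sum_i\log a_i,\qquad\mathrm{Van}(a)=\prod_{i<j}(a_i-a_j).$$
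Thus $h(X^\gamma)=h(a)+\mathbb EJ_n+\log c_{n,d}$. Subtracting the same identity for $\Sigma=I$,
$$h(X^\gamma)=\tfrac{nd}2\log(2\pi e)+(\mathbb E_\Sigma-\mathbb E_I)J_n+h_\Sigma(a)-h_I(a).\tag{15}$$

Moment bounds give $h_I(a)\le Cd\log d$. Next, add to $a$ any vector $e$ with $1\ge e_1\ge\dots\ge e_n\ge0$. This does not decrease $J_n$, and multiplies $p$ by at least $e^{-\beta n/2}$. Such vectors fill a volume $1/n!$, so the density of $a$ is at most $n!\,e^{\beta n/2}$. Hence $h_\Sigma(a)\ge-Cd\log d$.

It remains to compute the increments of $J$. Append a column $y$ to $Y_m$. In the eigenbasis of the old Gram matrix, the new one is $\mathrm{diag}(a)$ bordered by the entries $w_i=\sqrt{a_i}\langle u_i,y\rangle$. Let $a'_j$ be its eigenvalues, $c_j$ the last coordinates of its eigenvectors, and $Q_m,Q_{m+1}$ the two characteristic polynomials. The Schur complement formula gives
$$\frac{Q_{m+1}(z)}{Q_m(z)}=z-|y|^2-\sum_i\frac{w_i^2}{z-a_i},\qquad\frac{Q_m(z)}{Q_{m+1}(z)}=\sum_j\frac{c_j^2}{z-a'_j}.$$
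Multiplying residues shows that $\mathrm{Van}(a)^2\prod_iw_i^2$ and $\mathrm{Van}(a')^2\prod_jc_j^2$ both equal $\prod_{i,j}|a_i-a'_j|$. Also $\prod_ja'_j=|P_0y|^2\prod_ia_i$. Therefore
$$J_{m+1}-J_m=\sum_i\log|\langle u_i,y\rangle|+\tfrac{d-m-2}2\log|P_0y|^2-\sum_j\log|c_j|.$$

By right invariance, the law of $(|c_j|)$ does not depend on $\Sigma$. Given $Y_m$, we have $\langle u_i,y\rangle\sim\mathcal N(0,A_{ii})$. The ratio $\vartheta=|P_0y|^2/\mathrm{Tr}(P_0\Sigma)$ satisfies $\mathbb E\vartheta=1$, $\mathbb E(\vartheta-1)^4\le Cd^{-2}$ and, for large $d$, $\mathbb E\vartheta^{-2}\le C$. Since $0\le\vartheta-1-\log\vartheta\le(\vartheta-1)^2/\vartheta$, we get $\mathbb E\log\vartheta=O(1/d)$. Thus
$$(\mathbb E_\Sigma-\mathbb E_I)(J_{m+1}-J_m)=\tfrac12\mathbb EL_m+O(1).$$
Sum over $m<n$, with $J_0=0$, and insert the result in (15). ∎

**Lemma 5.** *If $m/d\to\alpha\in(0,1)$, then $\mathbb EL_m/d\to\ell(\alpha):=\int\log\xi_\alpha\,d\mu_\alpha$. The function $\ell$ is continuous.*

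*Proof.* We first show that $A_{ii}$ varies slowly with the eigenvalue. Let $B_{ij}=u_i^{\mathsf T}\Sigma^{-1}u_j$ and $D_{ij}=A_{ii}-A_{jj}$. Given $a$, the frame $(u_i)$, with random signs, has density proportional to $\exp(-\frac12\sum_ia_iB_{ii})$ relative to Haar measure.

Along the rotation $\dot u_i=u_j$, $\dot u_j=-u_i$, we have $\dot A_{ij}=-D_{ij}$ and $\dot D_{ij}=4A_{ij}$. The log-density has derivative $-(a_i-a_j)B_{ij}$. Integrating by parts against $A_{ij}D_{ij}$,
$$\mathbb E[D_{ij}^2|a]=\mathbb E\big[4A_{ij}^2-(a_i-a_j)A_{ij}B_{ij}D_{ij}\,\big|\,a\big].$$
Now $|D_{ij}|\le v$ and $\|A\|_F^2+\|B\|_F^2\le Cm$. With $\lambda_i=a_i/m$, it follows that
$$\mathbb E\sum_{i\ne j}\frac{D_{ij}^2}{1/m+|\lambda_i-\lambda_j|}\le Cm^2.\tag{16}$$

Fix $K$ and let $m\ge2^K$. For $1\le k\le K$, cut $(0,\infty)$ into dyadic cells of length $2^{-k}$. Let $S_k$ be the sum of $D_{ij}^2$ over pairs whose eigenvalues share a cell. For a given pair, the sum of $2^k$ over the levels at which it shares a cell is at most $4/(1/m+|\lambda_i-\lambda_j|)$. By (16), some $k$ satisfies $2^k\mathbb ES_k\le Cm^2/K$.

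For a cell $I$ containing $N_I$ eigenvalues, let $\bar A_I$ be the average of its $A_{ii}$, and let
$$V_I=\sum_{\lambda_i\in I}(A_{ii}-\bar A_I)^2=\frac1{2N_I}\sum_{\lambda_i,\lambda_j\in I}D_{ij}^2.$$
At level $k$, cells with $N_I\ge K^{-2/3}2^{-k}m$ contribute at most $CmK^{-1/3}$ to $\mathbb E\sum_IV_I$. The other cells meeting $(0,K^{1/3}]$ contain at most $CmK^{-1/3}$ eigenvalues. The expected number of eigenvalues above $K^{1/3}$ is at most $vdK^{-1/3}$. Hence $\mathbb E\sum_IV_I\le CdK^{-1/3}$. Refinement does not increase this sum, so the bound also holds at level $K$.

Let $L_m^K$ be $L_m$ with each $A_{ii}$ replaced by its level-$K$ average. A second-order Taylor bound gives $|\mathbb EL_m^K-\mathbb EL_m|\le CdK^{-1/3}$. By (2), counting $\{0\}$ as a cell,
$$\frac1d\,\mathbb EL_m^K\to\sum_I\mu_\alpha(I)\log\Big(\frac1{\mu_\alpha(I)}\int_I\xi_\alpha\,d\mu_\alpha\Big).$$
The right side tends to $\ell(\alpha)$ as $K\to\infty$, which proves the limit. Since the limit holds along every sequence with $m/d\to\alpha$, a diagonal argument shows that $\ell$ is continuous. ∎

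## Appendix E. Proofs of Theorem 1 and Corollary 1

Work in model (1). Let $X_m$ be the first $m$ samples and $h_m=h(x_{m+1}|X_m)$. By exchangeability, $h_m$ is nonincreasing. Gibbs' inequality shows that every learner satisfies
$$\mathbb E\,\mathrm{KL}(R\pi_0\|\widehat\pi)\ge\mathbb E\,\mathrm{KL}(R\pi_0\|p_X)=h_n-h(\pi_0).\tag{17}$$

*Proof of Theorem 1.* Let $e(\alpha)=\frac12(\log(2\pi e)+\ell(\alpha))$. If $m/d\to\alpha\in(0,1)$, then (2) shows that the Gaussian estimator built from $X_m$ satisfies
$$h_m\le-\mathbb E\log\widehat\pi^{\rm G}(x_{m+1})=d\,e(\alpha)+o(d).\tag{18}$$
Since $h_m\le Cd$, Fatou's lemma gives $\limsup h(X_m)/d^2\le\int_0^\alpha e$.

For $\alpha<r_0$, Proposition 2 and Lemmas 4 and 5 give the matching lower bound, by dominated convergence. Thus $h(X_m)/d^2\to\int_0^\alpha e$.

Take $\alpha\in(r,r_0)$. Monotonicity gives $(m-n)h_n\ge h(X_m)-h(X_n)$, so
$$\liminf\frac{h_n}d\ge\frac1{\alpha-r}\int_r^\alpha e.$$
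Let $\alpha\downarrow r$ and compare with (18). We obtain
$$h_n=d\,e(r)+o(d),\qquad\mathbb E\,\mathrm{KL}(p_X\|\widehat\pi^{\rm G})=o(d).\tag{19}$$
Finally, $h(\pi_0)=h(\gamma_\Sigma)-\mathrm{KL}(\pi_0\|\gamma_\Sigma)$. Equations (17)–(19) now prove the generation bound and its attainment.

For denoising, let $s=\rho_t^2/\sigma_t^2$. The risk $\mathcal R_t(f)$ is $s$ times the squared error per coordinate of the estimate $(u+\sigma_tf(u))/\rho_t$ of $x$. Let $M_d(s)$ and $M_d^{\rm G}(s)$ be the expected errors per coordinate of the Bayes rules for $p_X$ and $\widehat\pi^{\rm G}$. By (2),
$$M_d(s)\le M_d^{\rm G}(s)\to M(s):=\int\frac{\xi_r}{1+s\xi_r}\,d\mu_r.$$
By (19) and [Ver10], $\int_0^\infty(M_d^{\rm G}-M_d)\,ds\to0$. Since $M_d$ is nonincreasing, $\liminf M_d(s)\ge\epsilon^{-1}\int_s^{s+\epsilon}M$ for every $\epsilon>0$. Hence $M_d(s)\to M(s)$.

Both $\widehat f^{\rm G}_t$ and the Bayes denoiser $f_X$ of $p_X$ therefore have expected risk $sM(s)+o(1)=\mathcal R_t^\star+o(1)$. For every learner, with norms in $L^2(R\pi_t)$,
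$$\mathbb E\mathcal R_t(\widehat f)=\mathbb E\mathcal R_t(f_X)+d^{-1}\mathbb E\|\widehat f-f_X\|^2.$$
In particular $\mathbb E\|\widehat f_t^{\rm G}-f_X\|^2=o(d)$. The claim follows from $\|\widehat f-f_X\|^2\ge\frac12\|\widehat f-\widehat f_t^{\rm G}\|^2-\|\widehat f_t^{\rm G}-f_X\|^2$. ∎

*Proof of Corollary 1.* The density $p$ of $X^\gamma$ depends only on the ordered singular values $\varsigma$, and $\|\nabla\log p(X)\|_F\le\beta\|X\|_F$. By (2), the empirical laws of $\varsigma(X)/\sqrt n$ and $\varsigma(X^\gamma)/\sqrt n$ converge to the same limit, along with their second moments. Uniform integrability gives $\mathbb E|\varsigma(X)-\varsigma(X^\gamma)|^2=o(d^2)$.

Hence $-\mathbb E\log p(X)=h(X^\gamma)+o(d^2)$, and Proposition 2 yields $\mathrm{KL}(\mathrm{Law}\,X\|\mathrm{Law}\,X^\gamma)=o(d^2)$.

The density ratio $\Lambda$ of these two laws is a function of the Gram matrix. Let $Y'\sim\Lambda\cdot\gamma_\Sigma^{\otimes n}$. Its relative entropy to $\gamma_\Sigma^{\otimes n}$ is $o(d^2)$, so Talagrand's transport inequality couples it with $G$ so that $\mathbb E\|Y'-G\|_F^2=o(d^2)$. The Gram matrices of $Y'$ and $Y$ have the same law. Couple them to be equal; then $Y'=OY$ for some $O\in O(d)$. ∎

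## Appendix F. Proofs of Theorems 2 and 3

By volume comparison, $O(d)$ has an $\epsilon$-net in operator norm with at most $(1+2/\epsilon)^{d^2}$ points.

*Proof of Theorem 2.* We follow [YB99]. If $\|O-I\|_{\rm op}\le\epsilon$, Assumption 2(b) and $\mathbb E[\nabla V(y)y^{\mathsf T}]=I$ give
$$\mathrm{KL}(\pi_0\|O\pi_0)=\mathbb E[V(O^{\mathsf T}y)-V(y)]\le\mathrm{Tr}(O-I)+\tfrac12\kappa\epsilon^2d\le\tfrac12\kappa\epsilon^2d.$$
Compare $(R\pi_0)^{\otimes n}$ with the uniform mixture of the laws $(O\pi_0)^{\otimes n}$ over the net:
$$n\big(h_n-h(\pi_0)\big)\le I(R;X)\le d^2\log(1+2/\epsilon)+\tfrac12n\kappa\epsilon^2d.$$
Take $\epsilon^2=d/(\kappa n)$ and use (17). ∎

Write $\mathsf K(\omega)=\mathrm{KL}(\omega\|\gamma)$ and $\mathsf I(\omega)=\mathbb E_\omega|\nabla\log(\omega/\gamma)|^2$. De Bruijn's identity reads
$$\mathsf K(\omega_\lambda)=\int_0^\lambda\mathsf I(\omega_s)\,\frac{ds}{2s}.\tag{20}$$
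The next lemma adapts an argument of [Fat21].

**Lemma 6.** *If $\omega$ has Poincaré constant at most $v$ and the moments of $\gamma$ up to order $k-1$, then $\mathsf K(\omega_\lambda)\le C_*\lambda^k\,\mathsf K(\omega_{1/2})$ for $\lambda\le1/8$, with $C_*=C_*(k,v)$.*

*Proof.* Let $s\le1/8$, $s'\in[1/4,1/2]$ and $q=s/s'$. Take $a\sim\omega_{s'}$ and $b=\sqrt q\,a+\sqrt{1-q}\,z\sim\omega_s$. Their scores relative to $\gamma$ satisfy $\varphi_s(b)=\sqrt q\,\mathbb E[\varphi_{s'}(a)|b]$. Thus
$$\mathsf I(\omega_s)=\sqrt q\,\mathbb E\langle\varphi_{s'}(a),\psi(a)\rangle,\qquad\psi(a)=\mathbb E_z\varphi_s(b).$$
For a polynomial field $P$ of degree at most $k-2$, moment matching gives $\mathbb E\langle\varphi_{s'},P\rangle=\mathbb E[\langle a,P\rangle-\mathrm{div}P]=0$.

Choose $P$ with $\mathbb E\nabla^j(\psi-P)=0$ for $0\le j\le k-2$. Iterate the Poincaré inequality for $\omega_{s'}$, then use Gaussian integration by parts and Bessel's inequality:
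$$\mathbb E|\psi-P|^2\le v^{k-1}\,\mathbb E\|\nabla^{k-1}\psi\|_F^2\le v^{k-1}(k-1)!\Big(\frac q{1-q}\Big)^{k-1}\mathsf I(\omega_s).$$
Cauchy–Schwarz now gives $\mathsf I(\omega_s)\le Cs^k\,\mathsf I(\omega_{s'})$. Integrate in $s$ and $s'$ using (20). ∎

*Proof of Theorem 3.* The upper bound in (a) follows from Lemma 6 and $\mathsf K(\nu_{1/2})\le\frac d2\log2$.

**Part (b).** Take $\lambda\le1/8$ small enough that $\theta=C_*\lambda^k\le1$. In the setting of Theorem 4 with $\Sigma=I$, let $\omega$ be the conditional law of $\bar Ry+g$ for $y\sim\nu$. It is the image of $\nu\otimes\gamma$ under a matrix with orthonormal rows, so Lemma 6 applies to it.

For $s\le1/2$ and $y^{(s)}\sim\nu_s$, the conditional law of $\bar Ry^{(s)}+g$ is $\omega_s$. Both $\omega_s$ and $\mathrm{Law}(Ry^{(s)}|\mathcal F)$ are isotropic and $2$-regular. Theorem 4 and Lemma 1, used in both directions, show that their values of $\mathsf K$ differ by $o(d)$ in expectation. Hence, uniformly over the observation $D$,
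$$\mathbb E\,\mathsf K\big(\mathrm{Law}(Ry^{(\lambda)}|\mathcal F)\big)\le\theta\,\mathbb E\,\mathsf K\big(\mathrm{Law}(Ry^{(1/2)}|\mathcal F)\big)+o(d).\tag{21}$$

We tensorize (21) as in the erasure comparison of [PW17]. Let $\mathcal D$ be the expected relative entropy of $\mathrm{Law}(X|W)$ to the standard Gaussian law. By the chain rule, column $i$ contributes $\mathbb E\,\mathsf K(\mathrm{Law}(x_i|X_{-i},W))$ when added last.

Replace a $\nu_\lambda$ column by a $\nu_{1/2}$ column with probability $\theta$, and delete it otherwise. By (21), this lowers the average of $\mathcal D$ by at most $o(d)$. Applying it to each of $2n$ columns gives
$$\mathcal D_{2n}(\nu_\lambda)\le\mathbb E\,\mathcal D_N(\nu_{1/2})+o(d^2),\qquad N\sim\mathrm{Bin}(2n,\theta).$$

The law $\nu_{1/2}$ satisfies Assumption 2 with constants $(v,2)$; let $r_0$ be the corresponding threshold. The quantity $\mathcal D_m(\nu_{1/2})$ is nondecreasing in $m$ and at most $md$. By Proposition 2, it is $o(d^2)$ when $m/d\to\alpha<r_0$.

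If $2\theta r<r_0$, concentration of $N$ therefore gives $\mathcal D_{2n}(\nu_\lambda)=o(d^2)$. The sequence $h(\gamma)-h_m$ is nonnegative and nondecreasing, and its first $2n$ terms sum to at most $\mathcal D_{2n}(\nu_\lambda)$. Thus
$$\mathbb E\,\mathrm{KL}(p_X\|\gamma)=h(\gamma)-h_n=o(d).$$
This is (19) with $\xi_r\equiv1$, and the rest of the proof of Theorem 1 applies.

**Part (c) and the lower bound in (a).** Let $\omega$ be any mixture of laws $O\nu$ with $\|O-I\|_{\rm op}\le1/(2k)$. Let $\psi=\langle T,\mathrm{He}_k\rangle$, where $\mathrm{He}_k$ is the monic Hermite tensor. Then
$$\mathbb E_{O\nu_s}\psi=s^{k/2}\langle T,O^{\otimes k}T\rangle\ge\tfrac12s^{k/2}\|T\|_F^2.$$
Moment matching gives $\mathbb E_{O\nu_s}\nabla^j\psi=0$ for $1\le j\le k-1$. The iterated Poincaré inequality then yields $\mathbb E_{O\nu_s}|\nabla\psi|^2\le C\|T\|_F^2$. Both estimates pass to the mixture $\omega_s$.

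Integration by parts gives $\mathbb E_{\omega_s}\langle\nabla\log(\omega_s/\gamma),\nabla\psi\rangle=k\,\mathbb E_{\omega_s}\psi$. By Cauchy–Schwarz, $\mathsf I(\omega_s)\ge cs^k\|T\|_F^2$, and (20) gives
$$\mathsf K(\omega_\lambda)\ge c_1\lambda^kd.\tag{22}$$
The choice $\omega=\nu$ completes (a).

Finally, let $\widehat R$ be the point nearest to $R$ in a $1/(2k)$-net. Given $\widehat R$, the law of $\widehat R^{\mathsf T}x_i$ has the form $\omega_\lambda$. By (22) and subadditivity of entropy,
$$nh_n\le h(X)\le h(X|\widehat R)+d^2\log(1+4k)\le n\big(h(\gamma)-c_1\lambda^kd\big)+d^2\log(1+4k).$$
If $r\ge C\lambda^{-k}$ with $C$ large, then $h_n\le h(\gamma)-c_1\lambda^kd/2$ for large $d$. By (17), the learner $p_X$ has expected error at most $\mathrm{KL}(\pi_0\|\gamma)-c_1\lambda^kd/2$. The upper bound in (a) now gives (c). ∎
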